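# Lagrangian Penalization with Parallel Forward–Backward Splitting Beyond Exact Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Lagrangian penalization splitting algorithm of Molinari and Peypouquet for constrained convex minimization in Hilbert spaces. Its convergence theorem requires a Lipschitz penalty, a small step for the penalty parameter, and a saddle point of the penalized Lagrangian. We first remove the first two requirements. For every continuous convex penalty, with summable errors and a bound on the other step sizes, the primal-dual sequence converges weakly if, and only if, a saddle point exists. We then remove the third requirement for penalties with Lipschitz gradient. If the problem is feasible, some penalized objective is coercive, and the suitably weighted errors are summable, then the primal iterates are bounded and all their weak cluster points are solutions. Neither averaging nor a Lagrange multiplier is needed. If, in addition, the spaces are finite dimensional and the data are definable in an o-minimal structure, the whole primal sequence converges. Two examples show that coercivity and definability cannot be omitted.

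**Keywords** Convex programming · Forward–backward · Penalization · Exact penalty · O-minimal structures

**Mathematics Subject Classification** 49M37 · 90C25

## 1 Introduction

The subject of this paper is the minimization of $f(x)+g(y)$ under a constraint $Ax+By\in C$, where $f$ is convex and smooth, $g$ is convex, and $C$ is the zero set of a convex penalty $p\ge 0$. Building on Chen and Teboulle [2] and on Frankel and Peypouquet [3], Molinari and Peypouquet [1] introduced a parallel splitting method for this problem, called LaPSA, in which the penalty parameter is updated like a multiplier. Their main result [1, Theorem 2.1] gives weak convergence when $p$ is Lipschitz continuous, the step $\delta$ for the penalty parameter is small, and the penalized Lagrangian has a saddle point.

The last assumption makes the penalty exact, and it is a severe one. If $p$ is differentiable, it holds only when an unconstrained minimizer of $f+g$ happens to be feasible. Thus the theorem does not apply to the quadratic penalties for points, boxes and polyhedra proposed in [1, Sect. 4.1], even for problems with ordinary Lagrange multipliers.

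Related work does not cover this case. Larger step sizes are available for linear constraints [4,5], and nonlinear Lipschitz couplings are treated in [6], always in the presence of a saddle point. Penalty schemes with prescribed parameters $\nu_k$ are usually analyzed under the summability condition of Attouch and Czarnecki [7–10]. For a quadratic penalty and steps bounded away from zero, it requires $\sum 1/\nu_k<\infty$, whereas we shall see that LaPSA produces $\nu_k=O(\sqrt k)$. Without that condition, Cabot [11] showed in finite dimension that a purely primal proximal scheme approaches a bounded solution set. For primal-dual methods without multipliers, the closest result we know is due to Malitsky [12]. It concerns the *averaged* iterates of the primal-dual hybrid gradient method, for linear equality constraints in finite dimension. Non-averaged iterates are treated in [13,14], for methods that solve a minimization problem over all the primal variables at each iteration.

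We leave the algorithm unchanged and keep its variable step sizes and inexact proximal steps. Under a step size bound weaker than that of [1], and with summable errors, we obtain the following.

– *Arbitrary penalties.* For every continuous convex $p$ and every $\delta>0$, the primal-dual sequence converges weakly exactly when a saddle point exists (Theorem 2.1). This contains [1, Theorem 2.1].

– *No saddle point.* Let $\nabla p$ be Lipschitz continuous, and let the errors in the proximal step for $p$ remain summable when weighted by the penalty parameter. For a feasible problem with a coercive penalized objective, the primal iterates are bounded and their weak cluster points are solutions. If there is no saddle point, the multipliers follow the dual penalty path in norm (Theorem 3.1). This is our main result, and it holds in arbitrary Hilbert spaces.

– *Convergence of the whole sequence.* In the preceding setting, the primal sequence converges weakly if the solution is unique. It also converges if the data are finite dimensional and definable (Theorem 3.2).

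Without a saddle point, there is no point with respect to which Fejér monotonicity can be expected. We replace it by an estimate over blocks of about $\nu_k$ iterations. Within a block, the smoothness of $p$ damps the multiplier, and this forces the primal iterates to stay near their own average. The view of averaged iterates as a penalty method comes from [12]. The passage to the last iterate by comparison with earlier ones is adapted from Shamir and Zhang [15]. Comparison with a path of finite length is a classical device; see [10,16].

Section 2 deals with arbitrary penalties, and Sect. 3 with smooth ones. Section 4 gives the two counterexamples, and Sect. 5 some closing comments. The technical proofs are in the appendices.

## 2 Arbitrary Convex Penalties

Let $X,Y,Z$ be real Hilbert spaces, and let $A:X\to Z$ and $B:Y\to Z$ be bounded linear operators. The function $f:X\to\mathbb R$ is convex with $L_{\nabla f}$-Lipschitz gradient, and $g:Y\to\mathbb R\cup\{+\infty\}$ is proper, lower-semicontinuous and convex. The penalty $p:Z\to\mathbb R_+$ is convex and continuous, with $C=p^{-1}(0)\neq\emptyset$. For $\xi=(x,y)$ and $u=(\xi,z)$, put

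$$F(\xi)=f(x)+g(y),\quad M\xi=Ax+By,\quad Ku=M\xi-z,\quad J\xi=(\xi,M\xi).$$

The problem is

$$\min\{F(\xi): M\xi\in C\}. \tag{1}$$

A point $\xi$ is *feasible* if $F(\xi)<\infty$ and $M\xi\in C$. The penalized Lagrangian is

$$\mathcal L(u,\mu,\nu)=F(\xi)+\langle\mu,Ku\rangle+\nu p(z).$$

Its set $\mathcal S$ of saddle points consists of the triples $(\bar u,\bar\mu,\bar\nu)$ such that

$$K\bar u=0,\qquad p(\bar z)=0,\qquad F(\bar\xi)\le\mathcal L(u,\bar\mu,\bar\nu)\quad\text{for all }u. \tag{2}$$

In that case $\bar\xi$ solves (1). We do not assume that $\mathcal S\ne\emptyset$.

### 2.1 Algorithm and First Result

Let $\partial_\varepsilon$ denote the $\varepsilon$-subdifferential. Fix $\gamma,\delta>0$, step sizes $\lambda_k$, tolerances $\alpha_k,\beta_k\geq0$, and any $w_0=(u_0,\mu_0,\nu_0)$ with $\nu_0\ge0$. The sequence $w_k=(u_k,\mu_k,\nu_k)$ is generated as follows.

**LaPSA** [1].

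(A) $\ \tilde\mu_{k+1}=\mu_k+\gamma\lambda_kKu_k$ and $\tilde\nu_{k+1}=\nu_k+\delta\lambda_kp(z_k)$;

(B1) $\ x_{k+1}=x_k-\lambda_k[\nabla f(x_k)+A^*\tilde\mu_{k+1}]$;

(B2) $\ (y_k-y_{k+1})/\lambda_k-B^*\tilde\mu_{k+1}\in\partial_{\alpha_k}g(y_{k+1})$;

(B3) $\ (z_k-z_{k+1})/\lambda_k+\tilde\mu_{k+1}\in\tilde\nu_{k+1}\,\partial_{\beta_k}p(z_{k+1})$;

(C) $\ \mu_{k+1}=\mu_k+\gamma\lambda_kKu_{k+1}$ and $\nu_{k+1}=\nu_k+\delta\lambda_kp(z_{k+1})$.

We use the following hypotheses throughout.

**(H1)** The sequences $(\alpha_k)$ and $(\beta_k)$ are summable.

**(H2)** We have $0<\lambda\le\lambda_k\le\Lambda$, $\Lambda L_{\nabla f}<1$, and

$$\gamma\Lambda^2\left(\frac{\|A\|^2}{1-\Lambda L_{\nabla f}}+\|B\|^2+1\right)<1 .$$

In [1], each of the three summands, multiplied by $\gamma\Lambda^2$, must be less than $1/3$. Moreover, $\delta$ is bounded there in terms of a Lipschitz constant of $p$. Here $\delta$ is free.

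**Theorem 2.1** *Under (H1) and (H2), the following are equivalent:*

*(i) $\mathcal S\neq\emptyset$;*

*(ii) $(w_k)$ is bounded;*

*(iii) $(w_k)$ converges weakly to a point of $\mathcal S$.*

*When they hold, $Ku_k\to0$, $p(z_k)\to0$, and $F(\xi_k)$ tends to the optimal value.*

### 2.2 Convergence Analysis

The letters $c$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the data and on the run, but not on iteration indices or test points. We write $a\lesssim b$ for $a\le\kappa b$.

The sequence $(\nu_k)$ is non-decreasing. With $\chi=1+\Lambda/\lambda$, we have

$$\nu_k\le\tilde\nu_{k+1}=\nu_k+\tfrac{\lambda_k}{\lambda_{k-1}}(\nu_k-\nu_{k-1})\le\chi\nu_k\qquad(k\ge1). \tag{3}$$

Set $e_k=\alpha_k+\tilde\nu_{k+1}\beta_k$ and

$$E_k(u,\mu)=\|u_k-u\|^2+\tfrac1\gamma\|\mu_k-\mu\|^2,\qquad D_k=\|u_{k+1}-u_k\|^2+\|Ku_{k+1}\|^2 .$$

The next estimate is a variant of those in [1,2]. The difference is that $\nu_k$ does not enter the energy. The proof is in Appendix B.

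**Lemma 2.1** *Under (H2), there is $\sigma>0$ such that, for all $k$, all $\mu\in Z$ and all $u$ with $F(\xi)<\infty$,*

$$E_{k+1}(u,\mu)+\sigma D_k+2\lambda_k\big[\mathcal L(u_{k+1},\mu,\tilde\nu_{k+1})-\mathcal L(u,\tilde\mu_{k+1},\tilde\nu_{k+1})\big]\le E_k(u,\mu)+2\Lambda e_k. \tag{4}$$

*Proof of Theorem 2.1.* Clearly (iii) implies (ii).

Assume (ii). Then $(\tilde\nu_k)$ is bounded and $(e_k)$ is summable. Let $\check u_k,\check\mu_k,\check\nu_k$ be the averages of $u_{i+1},\tilde\mu_{i+1},\tilde\nu_{i+1}$ over $i<k$, with weights $\lambda_i$. They are bounded. Step (C) and convexity give $K\check u_k\to0$ and $p(\check z_k)\to0$. Summing (4) with $\mu=0$ gives $F(\check\xi_k)\le\mathcal L(u,\check\mu_k,\check\nu_k)+o(1)$ for each $u$. Hence every weak cluster point of the averages satisfies (2), and (i) holds.

Now assume (i), and take $(\bar u,\bar\mu,\bar\nu)\in\mathcal S$. By (2) and (4), the sequence $E_k=E_k(\bar u,\bar\mu)$ satisfies

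$$E_{k+1}+\sigma D_k+\tfrac2\delta(\tilde\nu_{k+1}-\bar\nu)(\nu_{k+1}-\nu_k)\le E_k+2\Lambda e_k. \tag{5}$$

Suppose that $\nu_k\to\infty$, and take $j\geq1$ with $\nu_j\ge\max\{1,2\bar\nu\}$. Summing (5) and using (3), we get

$$\sum_{i=j}^k\nu_i(\nu_{i+1}-\nu_i)\lesssim 1+\sum_{i=j}^k\nu_i\beta_i\lesssim\nu_k .$$

The last term of the left-hand sum shows that $\nu_{k+1}-\nu_k\lesssim1$. Thus $\nu_{i+1}+\nu_i\lesssim\nu_i$, and the same inequality yields $\nu_{k+1}^2-\nu_j^2\lesssim\nu_k$, a contradiction.

Therefore $\nu_k$ and $\tilde\nu_k$ have a common finite limit $\nu_\infty$, and $(p(z_k))$ and $(e_k)$ are summable. By (5) and Lemma A.1, $E_k(\bar u,\bar\mu)$ converges for every saddle point, and $\sum D_k<\infty$. In particular, $(w_k)$ is bounded, and $Ku_k$, $u_{k+1}-u_k$, $\mu_{k+1}-\mu_k$ and $\tilde\mu_{k}-\mu_{k}$ all tend to zero. Now (4) with $\mu=0$ gives

$$F(\xi_{k})\le\mathcal L(u,\mu_{k},\nu_\infty)+o(1)\quad\text{for each }u. \tag{6}$$

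So every weak cluster point of $(u_k,\mu_k)$ belongs to $\{(u,\mu):(u,\mu,\nu_\infty)\in\mathcal S\}$, and Lemma A.2 gives (iii). Convergence of the values follows from (6) with $u=\bar u$ and from weak lower semicontinuity. □

## 3 Smooth Penalties Without Saddle Points

If $p$ is differentiable, (2) gives $\bar\mu=\bar\nu\nabla p(\bar z)=0$, so $\bar\xi$ minimizes $F$ on the whole space. Outside this degenerate situation, Theorem 2.1 shows that $(w_k)$ is unbounded. Nevertheless, the algorithm solves (1) under the hypotheses below.

### 3.1 Main Results

For $\nu\geq0$, let $\Phi_\nu(\xi)=F(\xi)+\nu p(M\xi)$.

**(H3)** The gradient $\nabla p$ is $L$-Lipschitz continuous, problem (1) has a feasible point, and $\sum_k\tilde\nu_{k+1}\beta_k<\infty$.

**(H4)** The function $\Phi_{\nu_*}$ is coercive for some $\nu_*\ge1$.

The condition on $\beta_k$ can be enforced, since $\tilde\nu_{k+1}$ is known before step (B3). In finite dimension, (H4) holds whenever the solution set of (1) is non-empty and bounded (Lemma A.3).

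Under (H3) and (H4), choose a minimizer $\xi_\nu$ of $\Phi_\nu$ for each $\nu\ge\nu_*$. The *dual penalty path* is

$$\mu(\nu)=\nu\nabla p(M\xi_\nu).$$

By Lemma 3.1(b) below, it does not depend on this choice.

**Theorem 3.1** *Assume (H1)–(H3).*

*(i) If (H4) holds, then $(u_k)$ is bounded.*

*(ii) If $(u_k)$ is bounded, then $Ku_k\to0$, $p(z_k)\to0$, and every weak cluster point of $(x_k,y_k)$ solves (1). In particular, $(x_k,y_k)$ then converges weakly if the solution is unique. If $F$ is strongly convex, then (H4) holds and the convergence is strong.*

*(iii) If (H4) holds and $\mathcal S=\emptyset$, then $\nu_k\to\infty$, $\nu_k=O(\sqrt k)$, and $\|\mu_k-\mu(\nu_k)\|\to0$.*

*Remark 1* Let $p=\frac12\operatorname{dist}(\cdot,C)^2$, and let $d(\mu)=F^*(-M^*\mu)+\sup_{z\in C}\langle\mu,z\rangle$ be the ordinary dual objective. Then $\mu(\nu)$ minimizes $d+\frac1{2\nu}\|\cdot\|^2$. By the classical properties of Tikhonov regularization [17, Chap. 23], in the situation of (iii), $\mu_k$ converges *strongly* to the minimizer of $d$ of least norm if $d$ has a minimizer. Otherwise $\|\mu_k\|\to\infty$. The primal conclusions hold in both cases. They apply, for instance, to pointwise state constraints penalized in $L^2$, whose multipliers need not belong to $L^2$.

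Definability in an o-minimal structure over the real field [18] includes all semi-algebraic data, as well as data built with $\exp$ and $\log$.

**Theorem 3.2** *Assume (H1)–(H3). Let $X,Y,Z$ be finite dimensional, and let $f,g,p$ be definable in the same o-minimal structure. If $(u_k)$ is bounded, then $(x_k,y_k)$ converges to a solution of (1). This is the case whenever the solution set is non-empty and bounded.*

### 3.2 Convergence Analysis

Until the proof of Theorem 3.1, we assume (H1)–(H4). For $\nu\ge\nu_*$, define

$$V(\nu)=\min\Phi_\nu,\qquad P(\nu)=p(M\xi_\nu),$$

$$G_\nu(\xi)=\Phi_\nu(\xi)-V(\nu),\qquad \Gamma_\nu(u)=\mathcal L(u,\mu(\nu),\nu)-V(\nu).$$

The function $\Gamma_\nu$ is convex, and $\Gamma_\nu(J\xi)=G_\nu(\xi)$. The function $V$ is non-decreasing, and its limit $V_\infty$ does not exceed the optimal value of (1). By (H4), the points $\xi_\nu$ form a bounded set. The next two lemmas are proved in Appendix C.

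**Lemma 3.1** *For $\nu_*\le\nu<\nu'$, we have:*

*(a) $(\nu'-\nu)P(\nu')\le V(\nu')-V(\nu)\le(\nu'-\nu)P(\nu)$. Hence $P$ is non-increasing and integrable, and $\nu P(\nu)\to0$;*

*(b) $\|\nu\nabla p(z)-\mu(\nu)\|^2\le2L\nu\,\Gamma_\nu(u)$;*

*(c) $G_\nu(\xi)\le2\Gamma_\nu(u)+L\nu\|Ku\|^2$;*

*(d) $\|\mu(\nu')-\mu(\nu)\|^2\le4L(\nu'-\nu)\big[\nu(P(\nu)-P(\nu'))+(\nu'-\nu)P(\nu')\big]$;*

*(e) $p(M\xi)\le G_{\nu'}(\xi)/(\nu'-\nu)+P(\nu)$.*

**Lemma 3.2** *If $(\nu_k)$ is bounded, then so is $(w_k)$. If $\nu_k\to\infty$, then, for all large $k$ and all $k'\ge k$,*

$$\|u_k\|^2+\|\mu_k\|^2\lesssim\nu_k,\qquad\nu_{k'}-\nu_k\lesssim1+\frac{k'-k}{\nu_k}. \tag{7}$$

Suppose that $\nu_k\to\infty$. Starting from a large index $k_0$, divide the iterations into blocks by setting

$$\theta_n=\nu_{k_n-1},\qquad k_{n+1}=k_n+\lceil\theta_n\rceil,\qquad I_n=\{k_n,\dots,k_{n+1}-1\}.$$

We measure the state at the beginning of a block by

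$$R_n=\tfrac1\gamma\|\mu_{k_n}-\mu(\theta_n)\|^2+\min_\xi\big\{\|u_{k_n}-J\xi\|^2+\theta_nG_{\theta_n}(\xi)\big\},$$

and denote by $a_n$ the unique minimizer. The following lemma is the core of the paper. Its proof is in Appendix D.

**Lemma 3.3** *Let $\nu_k\to\infty$ and let $k_0$ be large enough. There are constants $b,c,\kappa>0$, a nonnegative summable sequence $(\varepsilon_n)$, and numbers $\rho_n\in[cR_n,\kappa R_n]$ with the following properties. First, $\theta_{n+1}-\theta_n\le b$. Second, the functions $H_n(\xi)=\|u_{k_n}-J\xi\|^2+\rho_n$ satisfy*

$$H_{n+1}(\xi)+cR_n\le H_n(\xi)+\kappa\,\theta_nG_{\theta_n}(\xi)+\kappa\varepsilon_n\quad\text{for all }\xi. \tag{8}$$

*Third,*

$$\|u_k-Ja_n\|^2+\|\mu_k-\mu(\nu_k)\|^2\le\kappa(R_n+\varepsilon_n)\quad\text{for all }k\in I_n. \tag{9}$$

**Proposition 3.1** *If $\nu_k\to\infty$, then $(a_n)$ is bounded and $R_n\to0$.*

*Proof* We have $\|\mu(\theta)\|^2\le2L\theta^2P(\theta)\lesssim\theta$. Testing the minimum in $R_n$ with $\xi_{\theta_n}$ and using (7), we find $R_n\lesssim\theta_n$. Hence $\Phi_{\nu_*}(a_n)\le V_\infty+R_n/\theta_n$ is bounded above, and $(a_n)$ is bounded.

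It follows that $W_n=\|u_{k_n}\|^2+\rho_n$ satisfies $W_n\lesssim1+R_n$. Apply (8) at the bounded points $\xi_{\theta_n}$, where $G_{\theta_n}$ vanishes, and expand the squares. For some $c\in(0,1)$, we obtain

$$W_{n+1}\le(1-c)W_n+\kappa\big(1+\sqrt{W_n}+\sqrt{W_{n+1}}\big).$$

Whenever $W_{n+1}\ge W_n$, this bounds $W_{n+1}$ by a constant. So $(W_n)$ is bounded.

Fix an integer $N\geq1$. In the rest of the proof, $o(1)$ refers to $n\to\infty$ with $N$ fixed, uniformly in $\xi$. Let $n-N\le i\le l\le n$. Since $\theta_l-\theta_i\le Nb$, Lemma 3.1(e) gives

$$G_{\theta_l}(\xi)\le G_{\theta_i}(\xi)+Nb\,p(M\xi)\le G_{\theta_i}(\xi)+Nb\Big[\tfrac2{\theta_i}G_{\theta_i}(\xi)+P(\theta_i/2)\Big].$$

By Lemma 3.1(a), $\theta_lG_{\theta_l}(\xi)\le2\theta_iG_{\theta_i}(\xi)+o(1)$ for large $n$. Summing (8), we deduce that

$$H_n(\xi)+c\sum_{l=i}^{n-1}R_l\le H_i(\xi)+2\kappa(n-i)\,\theta_iG_{\theta_i}(\xi)+o(1).$$

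The choice $i=n-N$, $\xi=\xi_{\theta_i}$ gives

$$\sum_{l=n-N}^{n-1}R_l\le\kappa_1+o(1).$$

The choice $\xi=a_i$ gives

$$R_n\le\kappa_2(n-i)R_i+o(1)\qquad(n-N\le i<n),$$

because $H_n\ge cR_n$ and $H_i(a_i)\lesssim R_i$. Neither $\kappa_1$ nor $\kappa_2$ depends on $N$. Divide the last inequality by $n-i$ and sum over $i$, to obtain

$$\Big(1+\tfrac12+\dots+\tfrac1N\Big)\limsup_nR_n\le\kappa_1\kappa_2 .$$

It remains to let $N\to\infty$. □

*Proof of Theorem 3.1.* Assume (H4) first. If $(\nu_k)$ is bounded, Lemma 3.2 and Theorem 2.1 show that $\mathcal S\ne\emptyset$. They also give (i) and the first sentence of (ii).

Suppose now that $\nu_k\to\infty$. By Proposition 3.1 and (9), the sequence $(u_k)$ is bounded and

$$\max_{k\in I_n}\|u_k-Ja_n\|\to0,\qquad\|\mu_k-\mu(\nu_k)\|\to0,\qquad\Phi_{\theta_n}(a_n)\to V_\infty .$$

In particular, $Ku_k\to0$. Lemma 3.1(e) gives $p(Ma_n)\to0$, and so $p(z_k)\to0$, because $p$ is Lipschitz continuous on bounded sets. A weak cluster point $a$ of $(\xi_k)$ is also one of $(a_n)$. It therefore satisfies $p(Ma)=0$ and $F(a)\le\limsup F(a_n)\le V_\infty$, and thus solves (1). Moreover, $\theta_{n+1}^2-\theta_n^2\lesssim\theta_n\le k_{n+1}-k_n$, whence $\nu_k=O(\sqrt k)$. This proves (i), (iii) and the first sentence of (ii) under (H4).

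Let $F$ be strongly convex, so that (H4) holds, and let $\bar\xi$ be the solution. Write $v_n$ for $\xi_n$ in the first case above, and for $a_n$ in the second. Then $v_n\rightharpoonup\bar\xi$ and $\limsup F(v_n)\le F(\bar\xi)$. The inequality

$$c\|v_n-\bar\xi\|^2\le\tfrac12F(v_n)+\tfrac12F(\bar\xi)-F\big(\tfrac12(v_n+\bar\xi)\big)$$

and weak lower semicontinuity give $v_n\to\bar\xi$. Hence $\xi_k\to\bar\xi$.

Finally, suppose only that $(u_k)$ is bounded. Take a closed ball $\mathcal B$ whose interior contains a feasible point and the closed convex hull of $(\xi_k)$. Replace $F$ by $F+\iota_{\mathcal B}$, where $\iota$ denotes the indicator function. Then (H4) holds and (4) remains true. Lemmas 3.1–3.3 and Proposition 3.1 use only (4), steps (A), (B3), (C), and the fact that $F$ is proper, lower-semicontinuous and convex. They therefore remain valid. If $(\nu_k)$ is bounded, so is $(w_k)$, and Theorem 2.1 applies to the original problem. Otherwise, the argument above shows that $Ku_k\to0$, $p(z_k)\to0$, and the weak cluster points solve (1) restricted to $\mathcal B$. Since they are interior to $\mathcal B$, they solve (1). □

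### 3.3 Definable Data

*Proof of Theorem 3.2.* The last assertion follows from Lemma A.3 and Theorem 3.1(i). For the first, we localize as in the preceding proof, which preserves definability. By Lemma 3.2 and Theorem 2.1, we may then assume that (H4) holds and that $\nu_k\to\infty$.

Call a bounded definable curve $\xi(\cdot)$ on $[\theta_0,\infty)$ *admissible* if

$$\sum_n\theta_nG_{\theta_n}(\xi(\theta_n))<\infty .$$

By Lemma A.4, such a curve has a limit, and $\sum\|\xi(\theta_{n+1})-\xi(\theta_n)\|<\infty$. The same lemma provides a definable selection of minimizers of $\Phi_\theta$, and this selection is admissible. Let $\Sigma$ be the closure of the set of limits of admissible curves.

Since $(u_k)$ is bounded, the functions $H_n$ are uniformly Lipschitz continuous on bounded sets. Apply (8) at $\xi(\theta_n)$ for an admissible curve, and use Lemma A.1. We find that $H_n(\xi(\theta_n))$ converges and that

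$$\sum_n\theta_nG_{\theta_n}(a_n)\le\sum_nR_n<\infty. \tag{10}$$

As $\rho_n\to0$, the sequence $\|u_{k_n}-J\xi\|$ converges whenever $\xi$ is the limit of an admissible curve. By density, it converges for every $\xi\in\Sigma$.

Suppose that no cluster point of $(a_n)$ lies in $\Sigma$. Cover the compact set of cluster points by the interiors of finitely many closed balls disjoint from $\Sigma$. Their union $\mathcal U$ is compact and definable, and it contains $a_n$ for all large $n$. Choose $\xi(\theta)\in\arg\min_{\mathcal U}\Phi_\theta$ definably. By (10), this curve is admissible. Its limit then belongs to $\mathcal U\cap\Sigma$, which is impossible.

Thus some cluster point $\bar\xi$ of $(a_n)$ lies in $\Sigma$. The convergent sequence $\|u_{k_n}-J\bar\xi\|$ must then tend to zero. By (9), $u_k\to J\bar\xi$, and $\bar\xi$ is a solution by Theorem 3.1. □

## 4 Two Counterexamples

In this section, $X=Z=\mathbb R$, $Y=\mathbb R^2$ and $y=(s,r)$. We take

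$$f(x)=\tfrac12x^2,\qquad A=0,\qquad By=r,\qquad p(z)=\tfrac12z^2 .$$

Fix a starting point, parameters satisfying (H2), and $\alpha_k=\beta_k=0$. All objectives will have the form $g(s,r)=\iota_I(s)-r+\psi(s,r)$, where $I$ is a closed interval, $\psi\ge0$ is convex, and $\psi(s,r)=o(r)$ as $r\to0$. The solutions are the points with $x=r=0$ and $s\in I$. The number $1$ is an ordinary Lagrange multiplier for the constraint $r=0$. On the other hand, $\mathcal S=\emptyset$, because every $\Phi_\nu$ takes negative values.

**Lemma 4.1** *Let $I$ be a non-degenerate compact interval, and let*

$$\psi(s,r)=\sum_{j=1}^i\epsilon_j|r|^{q_j}\,l_j(s)^{1-q_j}.$$

*Here $\epsilon_j>0$, the exponents $2\ge q_1>\dots>q_i>1$ are rational, and each $l_j$ is affine, non-constant and positive on $I$. Then $s_k$ converges to the maximizer $s^*$ of $l_i$ on $I$.*

*Proof* Each term is the perspective of a convex function composed with an affine map, so $\psi$ is convex. The data are semi-algebraic, (H4) holds, and $\nu_k\to\infty$. Thus $(s_k)$ converges and (10) holds. Write $\phi=\epsilon_il_i^{1-q_i}$. On the domain of $g$, we have

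$$\Phi_\theta+\tfrac1{2\theta}=\tfrac12x^2+\tfrac\theta2\big(r-\tfrac1\theta\big)^2+\psi(s,r).$$

Taking $(x,s,r)=(0,s^*,1/\theta)$ gives $V(\theta)+\frac1{2\theta}\le\theta^{-q_i}(\phi(s^*)+o(1))$.

Given $\eta>0$, choose $t\in(0,1)$ such that $t^3\phi(s)\ge\phi(s^*)$ for all $s\in I$ with $|s-s^*|\ge\eta$. Consider such an $s$. If $r\ge t/\theta$, then $\psi(s,r)\ge\theta^{-q_i}\phi(s^*)/t$. Otherwise, the quadratic term in $r$ is at least $(1-t)^2/(2\theta)$. In both cases, $G_\theta\ge c\theta^{-q_i}\ge c\theta^{-2}$ for large $\theta$.

Since $\theta_n\le\theta_0+bn$, we have $\sum1/\theta_n=\infty$. By (10), infinitely many $a_n$ therefore have their $s$-coordinate within $\eta$ of $s^*$. Hence $|\lim s_k-s^*|\le\eta$. □

**Proposition 4.1** *For every starting point and all parameters as above:*

*(i) there is a semi-algebraic $g$ for which (1) has solutions and a Lagrange multiplier, but $(y_k)$ is unbounded;*

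*(ii) there is a $g$, continuous on its closed domain, for which (H4) holds and (1) has a Lagrange multiplier, but $(y_k)$ does not converge.*

*Proof* (i) Take $I=[1,\infty)$ and $\psi=r^2/s$. If $s_k\le\bar s-1$ for all $k$, the same sequence is generated with $I=[1,\bar s]$. Lemma 4.1 then gives $s_k\to\bar s$, a contradiction.

(ii) Take $I=[-1,1]$, $q_j=1+1/j$ and $l_j(s)=2+(-1)^js$. Let $g_i$ be the objective of Lemma 4.1 with $i$ terms. Once $\epsilon_1,\dots,\epsilon_i$ are chosen, that lemma gives an index $N_i\ge i$ such that $(-1)^is_{N_i}>1/2$ for $g_i$.

Suppose that a lower-semicontinuous convex $g$ has the same domain as $g_i$ and satisfies $0\le g-g_i\le\eta_i(1+r^2)$ there. Let $y$ and $y'$ be the proximal points of $\lambda_kg_i$ and $\lambda_kg$ at a common argument. Strong convexity of the proximal problems gives

$$\|y-y'\|^2\le\Lambda\eta_i(1+\|y\|^2).$$

All the steps of the algorithm are continuous in their arguments. Hence, for sufficiently small $\eta_i\in(0,1]$, the inequality $(-1)^is_{N_i}>1/2$ also holds for every such $g$.

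Choose successively $\epsilon_1=1$ and $\epsilon_j=2^{-j}\min_{i<j}\eta_i$. Since $|r|^{q_j}l_j(s)^{1-q_j}\le1+r^2$, the functions $g_i$ converge locally uniformly on their common domain. Their limit $g$ satisfies the above bound for every $i$. For this $g$, we have $(-1)^is_{N_i}>1/2$ for all $i$. □

The second example is in the spirit of the convex counterexamples in [19], although its construction is different.

## 5 Conclusions

Under (H1) and (H2), the existence of a saddle point characterizes the weak convergence of the full primal-dual sequence of LaPSA, for every continuous convex penalty and every $\delta>0$. It is not needed for the method to solve the problem. For smooth penalties and coercive problems, the feedback on the penalty parameter makes it grow slowly enough for the multipliers to follow the penalty path, and the primal iterates have only optimal weak cluster points.

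We have not optimized the step size range in (H2). Penalties that are neither exact nor smooth remain outside our analysis, as does the monotone operator setting of [1, Sect. 3].

## Appendix A: Auxiliary Results

**Lemma A.1** ([17, Chap. 5]) *Let $(s_k)$, $(t_k)$, $(\eta_k)$ be nonnegative sequences with $s_{k+1}+t_k\le s_k+\eta_k$ and $\sum\eta_k<\infty$. Then $(s_k)$ converges and $\sum t_k<\infty$.*

**Lemma A.2** (Opial; see [17, Chap. 2]) *Suppose that a non-empty subset of a Hilbert space contains all the weak cluster points of a sequence, and that the distance from the sequence to each point of the subset converges. Then the sequence converges weakly to a point of the subset.*

**Lemma A.3** *If $X\times Y$ is finite dimensional and (1) has a non-empty bounded solution set, then (H4) holds.*

*Proof* Take a solution $\bar\xi$, and a sphere centered at $\bar\xi$ that contains no solution. The compact subsets of this sphere on which $\Phi_\nu\le F(\bar\xi)$ decrease with $\nu$ and have empty intersection. So, for large $\nu$, the minimum of $\Phi_\nu$ on the sphere exceeds $F(\bar\xi)=\Phi_\nu(\bar\xi)$. By convexity, $\Phi_\nu$ is coercive. □

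**Lemma A.4** ([18, Chaps. 3 and 6]) *In an o-minimal structure over the real field, every definable family of non-empty sets has a definable selection. Every definable real function on a half-line $[\theta_0,\infty)$ is eventually monotone.*

We also use two standard inequalities [17, Chap. 18]. If $p\geq0$ is convex with $L$-Lipschitz gradient, then $\|\nabla p\|^2\le2Lp$ and

$$\tfrac1{2L}\|\nabla p(z')-\nabla p(z)\|^2\le p(z')-p(z)-\langle\nabla p(z),z'-z\rangle\le\tfrac L2\|z'-z\|^2. \tag{11}$$

## Appendix B: Proof of Lemma 2.1

Convexity and the descent lemma give

$$f(x_{k+1})\le f(x)+\langle\nabla f(x_k),x_{k+1}-x\rangle+\tfrac{L_{\nabla f}}2\|x_{k+1}-x_k\|^2 .$$

Substitute (B1), and add the approximate subgradient inequalities from (B2) and (B3). With $d=u_{k+1}-u_k$, we obtain

$$\begin{aligned}2\lambda_k\big[\mathcal L(u_{k+1},\tilde\mu_{k+1},\tilde\nu_{k+1})-\mathcal L(u,\tilde\mu_{k+1},\tilde\nu_{k+1})\big]\le{}&\|u_k-u\|^2-\|u_{k+1}-u\|^2-\|d\|^2\\&+\Lambda L_{\nabla f}\|x_{k+1}-x_k\|^2+2\Lambda e_k .\end{aligned}$$

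By (A) and (C),

$$2\lambda_k\langle\mu-\tilde\mu_{k+1},Ku_{k+1}\rangle=\tfrac1\gamma\big(\|\mu_k-\mu\|^2-\|\mu_{k+1}-\mu\|^2\big)+\gamma\lambda_k^2\big(\|Kd\|^2-\|Ku_k\|^2\big).$$

The Cauchy–Schwarz inequality and (H2) give

$$\|d\|^2-\Lambda L_{\nabla f}\|x_{k+1}-x_k\|^2-\gamma\Lambda^2\|Kd\|^2\ge c\|d\|^2 .$$

Add the first two relations, and note that $D_k\lesssim\|d\|^2+\|Ku_k\|^2$. □

## Appendix C: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The inequalities in (a) are $V(\nu')\le\Phi_{\nu'}(\xi_\nu)$ and $V(\nu)\le\Phi_\nu(\xi_{\nu'})$. They imply that $P$ is non-increasing and that $\int_{\nu_*}^\infty P=V_\infty-V(\nu_*)<\infty$. Hence $\nu P(\nu)\to0$.

With $z_\nu=M\xi_\nu$, we have

$$\Gamma_\nu(u)=\big[F(\xi)-F(\xi_\nu)+\langle M^*\mu(\nu),\xi-\xi_\nu\rangle\big]+\nu\big[p(z)-p(z_\nu)-\langle\nabla p(z_\nu),z-z_\nu\rangle\big].$$

The first bracket is nonnegative because $-M^*\mu(\nu)\in\partial F(\xi_\nu)$. Thus (b) follows from (11).

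Again by (11),

$$G_\nu(\xi)\le\Gamma_\nu(u)+\langle\nu\nabla p(z)-\mu(\nu),Ku\rangle+\tfrac{L\nu}2\|Ku\|^2 .$$

Young's inequality and (b) give (c).

For (d), write

$$\mu(\nu')-\mu(\nu)=\big[\nu\nabla p(z_{\nu'})-\mu(\nu)\big]+(\nu'-\nu)\nabla p(z_{\nu'}).$$

Bound the last term using $\|\nabla p\|^2\le2Lp$. Bound the bracket using (b) at $J\xi_{\nu'}$, together with

$$G_\nu(\xi_{\nu'})=V(\nu')-V(\nu)-(\nu'-\nu)P(\nu')\le(\nu'-\nu)\big(P(\nu)-P(\nu')\big).$$

Finally, $(\nu'-\nu)p(M\xi)\le G_{\nu'}(\xi)+V(\nu')-V(\nu)$, which gives (e) by (a). □

*Proof of Lemma 3.2.* By (H1) and (H3), $(e_k)$ is summable. Suppose that $(\nu_k)$ is bounded, and let $\theta\ge\nu_*$ be an upper bound for $(\tilde\nu_k)$. For $u=J\xi_\theta$ and $\mu=\mu(\theta)$, the bracket in (4) is at least $-\theta p(z_{k+1})$, which is summable. Hence $(w_k)$ is bounded.

Suppose that $\nu_k\to\infty$. By (11), every $v\in\partial_\beta p(z)$ satisfies $\|v-\nabla p(z)\|^2\le2L\beta$. Since $\mu_{k+1}-\tilde\mu_{k+1}=\gamma\lambda_kK(u_{k+1}-u_k)$, step (B3) yields

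$$\|\mu_{k+1}-\tilde\nu_{k+1}\nabla p(z_{k+1})\|^2\lesssim D_k+\tilde\nu_{k+1}e_k. \tag{12}$$

Let $\bar\xi$ be feasible, and set $E_k=E_k(J\bar\xi,\mu(\nu_*))$. The corresponding bracket in (4) equals

$$\Gamma_{\nu_*}(u_{k+1})+(\tilde\nu_{k+1}-\nu_*)p(z_{k+1})+V(\nu_*)-F(\bar\xi).$$

A coercive, proper, lower-semicontinuous convex function is bounded below by $c\|\cdot\|-\kappa$. Together with Lemma 3.1(c), this gives, for large $k$,

$$E_{k+1}-E_k+c\big(\|\xi_{k+1}\|+D_k+\tilde\nu_{k+1}p(z_{k+1})\big)\le\kappa. \tag{13}$$

If $E_{k+1}>E_k$, the three terms in parentheses are bounded by a constant. Then $\|u_{k+1}\|\lesssim1$, and (12) gives

$$\|\mu_{k+1}\|^2\lesssim D_k+\tilde\nu_{k+1}e_k+\tilde\nu_{k+1}^2p(z_{k+1})\lesssim\nu_k .$$

Consequently, $E_{k+1}\le\max\{E_k,\kappa\nu_k\}$ for all large $k$, and so $E_k\lesssim\nu_k$. Summing (13) from $k$ to $k'-1$ now gives $\nu_k(\nu_{k'}-\nu_k)\lesssim\nu_k+k'-k$. □

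## Appendix D: Proof of Lemma 3.3

**Step 1: The errors.** Let $h_n=\theta_{n+1}-\theta_n$. By (7), there is a constant $b$, independent of the sufficiently large index $k_0$, such that $\chi h_n\le b/2$ for all $n$. Take $k_0$ so large that $\theta_0\ge2\nu_*+2b+4$. Define

$$\omega(\theta)=\theta\big[P(\theta-b)-P(\theta+b)\big]+P(\theta-b),\qquad\varepsilon_n=h_n\omega(\theta_n)+\sum_{k\in I_n}e_k .$$

For $s\in[\theta_n,\theta_{n+1}]$, the monotonicity of $P$ gives

$$\omega(\theta_n)\le s\big[P(s-2b)-P(s+b)\big]+P(s-2b).$$

By a change of variables, the integral of the right-hand side over $[\theta_0,T]$ is at most a constant plus $(3b+1)\int_{\nu_*}^\infty P$, uniformly in $T$. Hence $\sum\varepsilon_n<\infty$.

From now on, fix $n$. Drop the index from $\theta_n,h_n,\varepsilon_n$, and write $\omega=\omega(\theta)$, $G=G_\theta$, $\Gamma=\Gamma_\theta$ and $k'=k_{n+1}$. For $k_n\le k\le k'$, put

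$$m_k=\tfrac1\gamma\|\mu_k-\mu(\theta)\|^2,\qquad\bar m=\max_{k_n\le k\le k'}m_k,\qquad\zeta=\varepsilon+\sqrt{\varepsilon\bar m}.$$

Also set

$$Q_k=D_k+\Gamma(u_{k+1}),\qquad Q=\sum_{k\in I_n}Q_k,\qquad\Psi(u)=\Gamma(u)+\theta\|Ku\|^2 .$$

By Lemma 3.1(d),

$$\|\mu(\nu)-\mu(\theta)\|^2\lesssim h\omega\le\varepsilon\qquad(\theta\le\nu\le\theta+h). \tag{14}$$

**Step 2: Freezing the penalty parameter.** Let $\tau_k=\tilde\nu_{k+1}-\theta$ for $k\in I_n$. By (3), $\tau_k$ is the sum of two terms. The first is non-decreasing with values in $[0,h]$. The second is nonnegative, and its sum over $I_n$ is at most $h\Lambda/\lambda$. Thus $0\le\tau_k\le\chi h\le b/2$, and the total variation of $(\tau_k)$ on $I_n$ is at most $2\chi h$.

Let $\eta=(\mu(\theta+b)-\mu(\theta))/b$. By Lemma 3.1(d), $\|\eta\|^2\lesssim\omega$. Lemma 3.1(e) gives the first inequality below. The second follows from $\Gamma_{\theta+b}(u_{k+1})\ge0$ and Lemma 3.1(a):

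$$\begin{aligned}p(M\xi)&\le\tfrac1bG(\xi)+P(\theta-b),\\ p(z_{k+1})&\ge P(\theta+b)-\tfrac1b\Gamma(u_{k+1})-\langle\eta,Ku_{k+1}\rangle .\end{aligned} \tag{15}$$

For $u=J\xi$ and $\mu=\mu(\theta)$, the bracket in (4) equals

$$\Gamma(u_{k+1})-G(\xi)+\tau_k\big(p(z_{k+1})-p(M\xi)\big).$$

Inserting (15) and using (C), we get

$$\|u_{k+1}-J\xi\|^2+m_{k+1}+\sigma D_k+\lambda\Gamma(u_{k+1})\le\|u_k-J\xi\|^2+m_k+3\Lambda G(\xi)+\pi_k, \tag{16}$$

where

$$\pi_k=2\Lambda e_k+2\Lambda\tau_k\big[P(\theta-b)-P(\theta+b)\big]+\tfrac2\gamma\tau_k\langle\eta,\mu_{k+1}-\mu_k\rangle .$$

This error does not depend on $\xi$. The block has at most $2\theta$ elements, so the first two terms have sum $\lesssim\varepsilon$ over $I_n$. For the third, sum by parts, writing $\mu_{k+1}-\mu_k$ as a difference of the vectors $\mu_k-\mu(\theta)$. Its partial sums have absolute value $\lesssim h\|\eta\|\sqrt{\bar m}\lesssim\sqrt{\varepsilon\bar m}$. Consequently,

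$$\hat m_k=m_k-\sum_{i=k_n}^{k-1}\pi_i\qquad\text{satisfies}\qquad|\hat m_k-m_k|\lesssim\zeta .$$

We next replace $J\xi$ in (16) by an arbitrary $u=(\xi,z)$. This adds the term

$$2\langle u_{k+1}-u_k,J\xi-u\rangle\le\tfrac\sigma2D_k+\tfrac2\sigma\|Ku\|^2 .$$

By Lemma 3.1(c), we obtain

$$\|u_{k+1}-u\|^2+\hat m_{k+1}+cQ_k\le\|u_k-u\|^2+\hat m_k+\kappa\Psi(u)\quad\text{for all }u\text{ and }k\in I_n. \tag{17}$$

Sum (17) with $u=Ja_n$. For $k_n\le k\le k'$, this gives $\|u_k-Ja_n\|^2+m_k\lesssim R_n+\zeta$. In particular, $\bar m\lesssim R_n+\varepsilon+\sqrt{\varepsilon\bar m}$, so $\bar m\lesssim R_n+\varepsilon$ and

$$\zeta\lesssim\varepsilon+\sqrt{\varepsilon R_n}. \tag{18}$$

Together with (14), this proves (9).

**Step 3: Damping of the multiplier.** Write

$$\tilde\nu_{k+1}\nabla p(z_{k+1})-\mu(\theta)=\tfrac{\tilde\nu_{k+1}}\theta\big[\theta\nabla p(z_{k+1})-\mu(\theta)\big]+\tfrac{\tau_k}\theta\mu(\theta).$$

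The squared norm of the last term is $\lesssim h^2P(\theta)\lesssim\varepsilon$. Lemma 3.1(b) and (12) then give $m_{k+1}\lesssim\theta Q_k+\theta e_k+\varepsilon$. Hence

$$\sum_{k\in I_n}m_{k+1}\lesssim\theta(Q+\varepsilon). \tag{19}$$

In particular, there is an index $j$ with $k_n<j\le k_n+\theta/2$ and $m_j\lesssim Q+\varepsilon$.

**Step 4: The last iterate of the block is close to an average.** For $j<k\le k'$, set

$$t_k=\sum_{i=j}^{k-1}\lambda_i,\qquad\check u_k=\frac1{t_k}\sum_{i=j}^{k-1}\lambda_iu_{i+1},$$

and let $t_j=0$. Note that $\theta\lesssim t_{k'}\lesssim\theta$. By convexity, $t_k\Gamma(\check u_k)\le\Lambda Q$. By (C), $\gamma t_kK\check u_k=\mu_k-\mu_j$. Therefore

$$t_k^2\Psi(\check u_k)\lesssim\theta(Q+m_k+m_j). \tag{20}$$

We also have $\check u_{j+1}=u_{j+1}$ and

$$t_{k+1}(u_{k+1}-\check u_{k+1})=t_k(u_{k+1}-\check u_k).$$

Apply (17) with $u=\check u_k$, multiply by $t_k^2$, and sum over $j<k<k'$. By the last identity, the squared distances telescope. Summing the terms $\hat m_k$ by parts, we get

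$$t_{k'}^2\big(\|u_{k'}-\check u_{k'}\|^2+\hat m_{k'}\big)\le\sum_{k=j+1}^{k'}(t_k^2-t_{k-1}^2)\hat m_k+\kappa\sum_{k=j+1}^{k'-1}t_k^2\Psi(\check u_k).$$

Since $t_k^2-t_{k-1}^2\lesssim\theta$, estimates (19) and (20) bound the right-hand side by $\kappa\theta^2(Q+\zeta)$. Divide by $t_{k'}^2$, and use (20) once more with $k=k'$. The result is

$$\|u_{k'}-\check u_{k'}\|^2+m_{k'}+\theta\Psi(\check u_{k'})\lesssim Q+\zeta. \tag{21}$$

**Step 5: Passing to the next block.** For each $i$, write $m^{(i)}=\frac1\gamma\|\mu_{k_i}-\mu(\theta_i)\|^2$. By (14),

$$m^{(n+1)}\le m_{k'}+\kappa\zeta. \tag{22}$$

By (15) and Lemma 3.1(a), $G_{\theta+h}(\xi)\le2G(\xi)+h\omega/\theta$ for every $\xi$. Test the minimum in $R_{n+1}$ with the $\xi$-component of $\check u_{k'}$. Lemma 3.1(c), (21) and (22) yield

$$R_{n+1}\lesssim Q+\zeta .$$

Now sum (17) over $I_n$ with $u=J\xi$, and use this bound and (22). For a fixed $c_1>0$, we obtain

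$$\|u_{k'}-J\xi\|^2+m^{(n+1)}+2c_1R_{n+1}\le\|u_{k_n}-J\xi\|^2+m^{(n)}+\kappa\theta G(\xi)+\kappa\zeta .$$

By (18) and Young's inequality, the last term is at most $c_1R_n+\kappa'\varepsilon$ for some constant $\kappa'$. This is (8) with $\rho_n=m^{(n)}+2c_1R_n$. Finally, $0\le m^{(n)}\le R_n$ gives the required bounds on $\rho_n$. □
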